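# THE DIMENSION OF STABLE SYMBOLIC COMPUTATION IN NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which symbolic systems can be executed by neural modules whose compositions amplify errors by only a bounded factor? For a finite transition system, we minimize the largest Lipschitz constant of any composition over all encoders, decoders, and nonlinear modules in dimension $d$. The minimum is governed by one integer $m$, the largest minimal permutation degree of a nonabelian simple group dividing the transition monoid. For every system and every fixed $d\ge3$, the least amplification is $m^{1/(d-1)-o(1)}$. In particular, every solvable system, whatever its size, has a three-dimensional finite-ReLU realization in which all compositions are $18$-Lipschitz. For permutations of $n$ objects, the optimum is $\Theta(n^{1/(d-1)})$ with absolute constants. The lower bounds assume no architecture and allow arbitrary precision and infinitely many representations of each symbol. For the word problem of any finite group, we also determine, up to an absolute factor, the dimension required at a prescribed amplification, disturbance radius, and horizon. It is the sum of a packing term, which higher precision reduces, and an algebraic term, which it does not.

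## 1 INTRODUCTION

Recurrent networks can preserve the state of a finite automaton through arbitrarily long inputs (Omlin & Giles, 1996), and noise limits what they can store (Maass & Orponen, 1996). Anonymous (2026) ask when neural modules preserve symbolic semantics under composition. They prove an exact $\ell_\infty$ packing bound and attain it with ReLU modules, without controlling sensitivity between the codes. Their experiments show why such control matters: trained modules remain correct for 512 steps, while their Lipschitz certificates expire after one. This raises a question that counting states cannot answer. Is large amplification a defect of particular modules, or does the symbolic system force it? The same quantity is at stake in the exploding-gradient problem (Pascanu et al., 2013) and in the design of unitary and stable recurrences (Arjovsky et al., 2016; Miller & Hardt, 2019).

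The known algebraic criteria concern specific architectures. The decomposition of Krohn & Rhodes (1965) has been applied to transformers, recurrent cascades, and state-space models (Liu et al., 2023; Knorozova & Ronca, 2024; Sarrof et al., 2024; Grazzi et al., 2025). Diagonal recurrences track exactly the solvable groups (Shakerinava et al., 2026), and more general linear recurrences are described by representations of covering groups (Shikder et al., 2026). The closest result is that of Rochau (2027), who characterizes the groups tracked by stacks of linear layers with given block sizes. That work also observes that the criterion disappears once a layer may be nonlinear in its own state, because two dimensions then suffice for every group. Chung et al. (2026) study error accumulation in state tracking, with the number of states entering through a packing bound.

Our main result shows that bounded amplification restores an algebraic criterion for arbitrary nonlinear modules, and determines its exponent (Theorem 1). The upper bound nests the levels of a cascade inside one another so that their Lipschitz constants do not multiply (Theorem 2). The lower bound extracts a compact group from any realization and compares its mixing with the number of paths that can cross a hypersurface (Propositions 2–4). Together they give a capacity theorem for stable execution (Theorem 3). Appendix A.1 states the published results that we use, and the remaining appendix sections contain the proofs.

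## 2 FORMAL SETTING

### 2.1 Transition Systems and Simple Divisors

A *transition system* $\mathcal A$ consists of a finite nonempty set $S$ and finitely many maps $\bar r:S\to S$. For a word $w=r_1\cdots r_t$, write $\bar w=\bar r_t\circ\cdots\circ\bar r_1$. These maps, including the identity, form the *transition monoid* $M$. A *subgroup* of $M$ is a subset that is a group under composition; its identity may be any idempotent. A group *divides* $M$ if it is a quotient of a subgroup.

For a nonabelian finite simple group $G$, let $\mu(G)$ be the least index of a proper subgroup. Equivalently, it is the least number of points on which $G$ acts faithfully. Define
$$m(\mathcal A)=\max\{\mu(G): G\text{ is nonabelian simple and divides }M\}.$$
If there is no such $G$, we call $\mathcal A$ *solvable* and set $m(\mathcal A)=1$. The *word problem* of a finite group $G$ has $S=G$, and its transitions are left multiplications by a generating set. We write $m(G)$ for its value of $m$.

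One always has $m(\mathcal A)\le|S|$. Indeed, take a minimal subgroup mapping onto $G$. It acts faithfully on a subset of $S$, and a proper point stabilizer maps to a proper subgroup of $G$ of index at most $|S|$. In particular, $m(\mathrm{Sym}(n))=\mu(\mathrm{Alt}(n))=n$ for $n\ge5$.

### 2.2 Realizations and Amplification

Unless stated otherwise, $\mathbb R^d$ carries the $\ell_\infty$ norm, with closed balls $\mathbb B(x,a)$.

**Definition 1 (Realization).** *A realization of $\mathcal A$ in dimension $d$ consists of a closed convex set $\Omega\subseteq\mathbb R^d$, modules $T_r:\Omega\to\Omega$, an encoder $\eta:S\to\Omega$, and a decoder $\delta:\Omega\to S$. Writing $T_w=T_{r_t}\circ\cdots\circ T_{r_1}$, we require the following.*

*(i) The nominal states $T_w(\eta(s))$, over all $w$ and $s$, form a bounded set.*

*(ii) There is a margin $\rho>0$ such that, for all $w$ and $s$, the decoder equals $\bar w(s)$ on $\Omega\cap\mathbb B(T_w(\eta(s)),\rho)$.*

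The margin may be arbitrarily small, and the modules need not return canonical codes.

**Definition 2 (Amplification).** *The amplification of a realization is the least $K\in[1,\infty]$ such that every $T_w$ is $K$-Lipschitz. Let $K_d(\mathcal A)$ be its infimum over all realizations in dimension $d$.*

For ReLU modules on $\mathbb R^d$, the amplification is the supremum, over all input words, of the norm of the end-to-end Jacobian. It retains every cancellation between steps.

**Running Example: Modular Arithmetic and the Shell Game.** Consider two systems on $p$ states, with $p\ge5$ prime. The first applies the maps $x\mapsto ax+b$ modulo $p$, with $a\ne0$. The second follows a ball under $p$ cups as the cups are swapped. Both can send any pair of distinct states to any other. If each symbol has only one nominal state, all distances between codes therefore agree within a factor $K$, and packing gives $p\le(1+2K)^d$ for both systems. Noncanonical states separate them. The first system is solvable, and we will realize it with $K\le18$ in three dimensions. The second requires $K\ge c\sqrt p$ there under every representation.

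## 3 AMPLIFICATION AND DISTURBANCE GROWTH

Take $\Omega=\mathbb R^d$. Following Anonymous (2026), a trajectory is *admissible* at disturbance radius $\sigma>0$ if $f_0=\eta(s)$ and $\|f_t-T_{r_t}(f_{t-1})\|\le\sigma$. Execution is *correct through horizon $T$* if every admissible trajectory of length at most $T$ decodes to the intended symbol at every step.

**Proposition 1 (Linear disturbance growth).** *Suppose that a realization on $\mathbb R^d$ has amplification at most $K$ and margin $\rho$, and let $T\ge1$.*

*(i) Every admissible state at time $t$ lies within $Kt\sigma$ of the nominal state. Hence execution is correct through horizon $T$ whenever $KT\sigma\le\rho$.*

*(ii) Suppose that the transitions are permutations, the codes lie in $[-B,B]^d$ with $B>0$, and execution is correct through horizon $T$. Then $|S|\le\lceil KB/(T\sigma)\rceil^d$.*

Amplification also measures the best possible nonexpansive certificate. It is at most $K$ if and only if all modules are nonexpansive in some metric $D$ with $\|x-y\|\le D(x,y)\le K\|x-y\|$. For the forward direction, take $D(x,y)=\sup_w\|T_wx-T_wy\|$, as Rota & Strang (1960) do for matrices. A lower bound on $K_d(\mathcal A)$ thus applies to every such certificate, in every metric.

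## 4 THE AMPLIFICATION LAW

**Theorem 1 (Amplification law).** *There are an absolute constant $c>0$ and constants $c_{d,\varepsilon}>0$ such that the following holds for every transition system $\mathcal A$, every $d\ge3$, and every $\varepsilon>0$. Write $m=m(\mathcal A)$.*

*(i) One has*
$$c_{d,\varepsilon}\,m^{\frac1{d-1}-\varepsilon}\ \le\ K_d(\mathcal A)\ \le\ 18\,m^{\frac1{d-1}}.$$
*The upper bound is achieved by finite ReLU networks on all of $\mathbb R^d$.*

*(ii) Uniformly in $d$, one has $K_d(\mathcal A)\ge c\,m^{1/(2(d-1))}$. Moreover, $K_d(\mathcal A)\ge c\,p^{1/(d-1)}$ for every prime $p$ dividing the order of a nonabelian simple divisor.*

*The lower bounds also hold for $d=2$ and for every norm on $\mathbb R^d$.*

The bounds do not involve the number of states, the alphabet, the orders of the cyclic factors, or the length of a decomposition.

**Corollary 1 (Stable dimension).**

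*(i) A class of transition systems has realizations of bounded dimension and bounded amplification if and only if only finitely many nonabelian simple groups divide its monoids. In that case three dimensions suffice.*

*(ii) There is an absolute $K_0$ such that, for all $K\ge K_0$, the least dimension of a realization of $\mathcal A$ with amplification at most $K$ is $\Theta(1+\log m(\mathcal A)/\log K)$.*

*(iii) If the transition monoid is $\mathrm{Sym}(n)$ or $\mathrm{Alt}(n)$, with $n\ge5$, then $K_d(\mathcal A)=\Theta(n^{1/(d-1)})$ for all $d\ge3$.*

*All implied constants are absolute.*

Thus permutation composition at a sufficiently large constant amplification takes $\Theta(\log n)$ dimensions. A single linear layer needs $\Omega(n)$ dimensions, by the criterion of Rochau (2027) and the theorem of Feit & Thompson (1961). Unrestricted ReLU modules need only one (Anonymous, 2026, Proposition 1).

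## 5 STABLE FINITE-RELU REALIZATION

A *cascade* is a sequence of levels $(Q_i,M_i)$, where $M_i$ is a monoid of maps of the finite set $Q_i$. Its *size* is $|Q|$, where $Q=\prod_iQ_i$. A *cascade map* updates each coordinate $q_i$ by an element of $M_i$ that may depend on $q_1,\dots,q_{i-1}$. The cascade *covers* $\mathcal A$ if there are a subset $Q'\subseteq Q$, a surjection $\psi:Q'\to S$, and cascade maps $\hat r$ preserving $Q'$ such that $\psi\circ\hat r=\bar r\circ\psi$ on $Q'$.

Call a cascade *$m$-bounded* if each level either has at most $\max\{m,2\}$ states or is $\mathbb Z/p$ under translations, for a prime $p$ of any size.

**Theorem 2 (Stable realization).** *Every transition system $\mathcal A$ is covered by an $m(\mathcal A)$-bounded cascade. For the word problem of $G$, the size can be taken to be $|G|$.*

*If an $m$-bounded cascade of size $N$ covers $\mathcal A$, then for all $d\ge3$ and $B>0$ there is a finite-ReLU realization on $\mathbb R^d$, with nominal states in $[-B,B]^d$, satisfying*
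$$K\le18\,m^{1/(d-1)},\qquad \rho\ge\frac{B}{400}\,N^{-19/(d-1)}.$$

Each module first retracts the space onto a branched polyhedron. A small level is a star whose legs are mapped to one another. A large cyclic level is a solid pyramid that rotates, carrying short spokes. Each leg or spoke ends in a reduced copy of the polyhedron for the remaining levels. The map for a level is constant on the boxes containing these copies, so the overall Lipschitz constant is the maximum over the levels.

Nested encodings go back to Siegelmann & Sontag (1995), and the exponent $1/(d-1)$ is the one for Euclidean embeddings of trees (Gupta, 2000). The construction here also controls every composition on the whole ambient space, at a cost independent of the cyclic levels.

## 6 LOWER BOUNDS FROM THE LIMIT GROUP

In this section the norm is arbitrary and $d\ge2$. Fix a realization with amplification $K<\infty$ and a nonabelian simple divisor $G$. The modules need not be invertible or satisfy any relation of $G$. Their limits nevertheless contain a group that covers $G$.

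**Proposition 2 (Limit group).** *The closure of $\{T_w\}$ under locally uniform convergence contains a nontrivial compact group $\Gamma$ with the following properties.*

*(i) Every continuous finite-dimensional unitary representation of $\Gamma$ has finite image.*

*(ii) Every nontrivial finite continuous quotient of $\Gamma$ is perfect, maps onto $G$, and has no proper subgroup of index less than $\mu(G)$.*

Probabilities and expectations over $\Gamma$ refer to normalized Haar measure. For bounded Borel $f:\Gamma\to\mathbb R^d$, put $\|f\|_{L^2}=(\mathbb E_g\|f(g)\|^2)^{1/2}$.

**Definition 3 (Mixing parameters).** *Let $\alpha>0$ and $J\ge1$. We call $\Gamma$ $(\alpha,J)$-mixing if*
$$\|f-\mathbb Ef\|_{L^2}\le J\sup_{a\in A}\|f(\cdot\,a)-f\|_{L^2}\tag{1}$$
*for every such $f$ and every closed symmetric set $A$ that contains the identity and has measure at least $\alpha$.*

**Proposition 3 (Mixing of the limit group).** *Let $\nu$ be the least dimension of a nontrivial continuous unitary representation of $\Gamma$.*

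*(i) The group $\Gamma$ is $(4d/\nu,\,2)$-mixing. Moreover, $\nu\ge10^{-5}\mu(G)^{1/2}$, and $\nu\ge(p-1)/2$ for every prime $p$ dividing $|G|$.*

*(ii) For every $\gamma>0$, the group $\Gamma$ is $(C_\gamma/\mu(G),\,8\mu(G)^\gamma)$-mixing, where $C_\gamma$ depends only on $\gamma$.*

Part (i) is a vector-valued form of the eigenvalue-multiplicity argument (Sarnak & Xue, 1991; Gowers, 2008). Part (ii) follows the use of approximate groups to bound diameters (Breuillard et al., 2012; Breuillard & Tointon, 2016). It is needed because $\nu$ can be much smaller than $\mu(G)$.

**Proposition 4 (Hypersurface crossing bound).** *If $\Gamma$ is $(\alpha,J)$-mixing, then*
$$1\le64\,d\,J^2\,\alpha\,(321\,KJ^2)^{d-1}.$$

Inequalities such as (1) are a standard obstruction to metric embeddings (Linial et al., 1995). Combined with volume, they give exponent $d$. To obtain $d-1$, we find a path whose random translate crosses a fixed hyperplane or sphere with substantial probability, and then cover only that hypersurface.

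**Remark 1 (Nonconvex domains and finite horizons).** If $\Omega$ is any closed invariant set containing the codes, the lower bounds of Theorem 1 hold with $d$ in place of $d-1$. They therefore persist in this form when amplification is measured only between nominal states. Also, suppose $1\le K<K_d(\mathcal A)$. For every state bound and margin, the requirements on a realization on $\mathbb R^d$ with amplification at most $K$ are already inconsistent on words of some bounded length. Both statements are proved in Appendix A.8.

## 7 CAPACITY UNDER BOUNDED AMPLIFICATION

Fix a finite group $G$, an amplification budget $K$, a state bound $B$, a disturbance radius $\sigma$, and a horizon $T$. Put $P=B/(T\sigma)$. Let $d^*$ be the least $d\ge3$ for which the word problem of $G$ has a realization on $\mathbb R^d$ with amplification at most $K$, nominal states in $[-B,B]^d$, and correct execution through horizon $T$.

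**Theorem 3 (Stable horizon capacity).** *There is an absolute $K_0$ such that, whenever $K\ge K_0$ and $P\ge K^2$,*
$$d^*=\Theta\!\left(1+\frac{\log|G|}{\log P}+\frac{\log m(G)}{\log K}\right),$$
*with absolute implied constants. Finite ReLU modules achieve the upper bound.*

The middle term corresponds to the packing bound of Anonymous (2026), and it vanishes as the disturbances shrink. The last term is independent of $B$, $\sigma$, and $T$. For example, $\mathrm{Sym}(n)$ and the cyclic group of order $n!$ have the same packing requirement. At fixed $K$ and high precision, the first takes $\Theta(\log n)$ dimensions and the second takes three.

## 8 DISCUSSION, LIMITATIONS, AND CONCLUSION

For general simple divisors, the bounds in Theorem 1(i) differ by a factor $m^{o(1)}$, and the constant $c_{d,\varepsilon}$ is ineffective. We remove this gap when $m$ is comparable to a prime dividing the order of a nonabelian simple divisor, as for symmetric and alternating groups and $\mathrm{PSL}_2(p)$. We do not classify dimensions one and two. The classification of finite simple groups enters only through the bound $c\,m^{1/(2(d-1))}$ and its consequences.

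The margin in Theorem 2 depends on the size of a cascade, which for a general system can greatly exceed $|S|$. No bound on network size or training is claimed. The results concern serial execution, and do not cover derivation trees with several perturbed inputs to one operator.

Within this scope, the sensitivity that a symbolic system forces on its neural realizations is determined by its nonabelian simple divisors. Counters, resets, and all cascades of them can be executed stably in three dimensions. Large nonabelian simple groups require either dimension or amplification, at every precision.

## A.1 PUBLISHED RESULTS USED

We use the Arzelà–Ascoli, Peter–Weyl, John, and Hopf–Rinow theorems, the existence of an idempotent in a compact semigroup, and the following results.

**(KR)** Every transition system is covered by a cascade in which each level either has two states or is a simple group, dividing the transition monoid, acting on itself by left multiplication (Krohn & Rhodes, 1965; Eilenberg, 1976).

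**(PL)** Every continuous piecewise-affine map on $\mathbb R^d$ with finitely many pieces is computed by a finite ReLU network (Arora et al., 2018). We call such maps PL.

**(BS)** Every compact Lie group has a finite subgroup meeting every connected component (Borel & Serre, 1964; see also Hofmann & Morris, 2013).

**(FT)** If a finite group has a faithful complex representation of degree $k$ and $p>2k+1$ is prime, then its Sylow $p$-subgroup is normal (Feit & Thompson, 1961).

**(NP)** A finite group with an irreducible complex representation of degree $k\ge2$ has a proper subgroup of index at most $10^{10}k^2$ (Nikolov & Pyber, 2011, Theorem 4 and Corollary 5 of the arXiv version).

**(BGT)** For every $L$ there is $C(L)\ge1$ with the following property. Let $Z$ be a symmetric subset of a finite group, containing the identity, such that $Z^2$ is covered by at most $L$ left translates of $Z$. Then there are subgroups $H\trianglelefteq\Gamma_0$ such that $\Gamma_0/H$ is nilpotent, $H\subseteq Z^4$, and $Z$ is covered by at most $C(L)$ left cosets of $\Gamma_0$ (Breuillard et al., 2012, Theorem 1.6).

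## A.2 LINEAR DISTURBANCE GROWTH

*Proof of Proposition 1.* For (i), put $V_j=T_{r_{j+1}\cdots r_t}$, with $V_t$ the identity. Then
$$f_t-T_{r_1\cdots r_t}(f_0)=\sum_{j=1}^t\big[V_j(f_j)-V_j(T_{r_j}(f_{j-1}))\big].$$
Each summand has norm at most $K\sigma$.

For (ii), suppose that the codes $x,x'$ of two distinct states satisfy $\|x-x'\|\le2T\sigma/K$, and let $y$ be their midpoint. Fix a word of length $T$, with prefixes $w_t$, and put
$$f_t=T_{w_t}\big(x+\tfrac tT(y-x)\big).$$
Then $\|f_t-T_{r_t}(f_{t-1})\|\le K\|y-x\|/T\le\sigma$, so this trajectory is admissible. The same construction from $x'$ has the same endpoint $T_{w_T}(y)$. The two terminal symbols differ because the transitions are permutations, which contradicts correctness.

Thus distinct codes are more than $2T\sigma/K$ apart. The box $[-B,B]^d$ is covered by $\lceil KB/(T\sigma)\rceil^d$ cubes of side $2T\sigma/K$, each containing at most one code. □

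## A.3 STABLE REALIZATION

### A.3.1 Existence of a bounded cascade

We first show by induction that left multiplication in a finite group $H$ is isomorphic to an action by maps of an $m(H)$-bounded cascade. We use the classical coset coordinates of Krasner and Kaloujnine.

The trivial group uses the empty cascade. Otherwise, choose a simple quotient of $H$. If it is $\mathbb Z/p$, let $H_1$ be the kernel. If it is a nonabelian group $G$, let $H_1$ be the preimage of a subgroup of index $\mu(G)\le m(H)$. Choose representatives $t_q$ for the cosets $q\in H/H_1$, and identify $t_qx$ with $(q,x)$ for $x\in H_1$. Left multiplication by $h$ becomes
$$(q,x)\mapsto\big(hq,\ (t_{hq}^{-1}ht_q)\,x\big),\qquad t_{hq}^{-1}ht_q\in H_1.$$
The first coordinate is a level of the permitted kind. Since $m(H_1)\le m(H)$, induction applies to the second coordinate.

This gives a cascade of size $|H|$ for the word problem. For a general system, substitute these cascades for the group levels in (KR). A divisor of a divisor of $M$ again divides $M$, so the resulting cascade is $m(\mathcal A)$-bounded.

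### A.3.2 Nesting

Write $z=(u,t)\in\mathbb R^{d-1}\times\mathbb R$ and $[x]_+=\max\{x,0\}$. Let $U=[-6,6]^{d-1}\times[0,6]$, so that $0$ is the center of the bottom face of $U$.

**Definition 4 (Gadget).** *A $(K,\lambda)$-gadget for a level $(Q_1,M_1)$ consists of pairwise disjoint boxes $U_q=y_q+\lambda U\subseteq U$, for $q\in Q_1$, and $K$-Lipschitz PL maps $\Phi_a:\mathbb R^d\to U$, for $a\in M_1$, such that:*

*(G1) $\Phi_a\circ\Phi_{a'}=\Phi_{a\circ a'}$;*

*(G2) $\Phi_a=0$ outside the interior of $U$;*

*(G3) $\Phi_a=y_{a(q)}$ on $U_q$;*

*(G4) the image of $\Phi_a$ misses the interior of every $U_q$.*

**Lemma 1 (Nesting).** *Suppose that level $i$ of a cascade has a $(K,\lambda_i)$-gadget for each $i$, and put $\Lambda=\prod_i\lambda_i$. Then there are codes $c(\mathbf q)$, for $\mathbf q\in Q$, whose boxes $c(\mathbf q)+\Lambda U$ are pairwise disjoint subsets of $U$. For each cascade map $f$ there is a $K$-Lipschitz PL map $T[f]:\mathbb R^d\to U$, vanishing outside the interior of $U$, such that*
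$$T[f]\circ T[f']=T[f\circ f'],\qquad T[f](c(\mathbf q))=c(f(\mathbf q)).$$

*Proof.* For the empty cascade, use the code $0$ and the zero map. Otherwise, write $f(q,\mathbf q')=(a(q),f_q(\mathbf q'))$. Let $c'$ and $T'$ be supplied by induction for the levels after the first. Using the first gadget, with $\lambda=\lambda_1$, define
$$c(q,\mathbf q')=y_q+\lambda c'(\mathbf q'),\qquad T[f](z)=\Phi_a(z)+\lambda\sum_{q\in Q_1}T'[f_q]\Big(\frac{z-y_q}\lambda\Big).$$
The assertion about boxes follows from the disjointness of the $U_q$ and induction.

The map $T[f]$ is PL. Its $q$th summand vanishes outside the interior of $U_q$. Hence $T[f]=\Phi_a$ outside these interiors, while (G3) gives
$$T[f](y_q+\lambda\zeta)=y_{a(q)}+\lambda T'[f_q](\zeta)\in U_{a(q)}\qquad(\zeta\in U).\tag{2}$$
This proves the assertions about the range, the vanishing, and the codes.

Any segment splits into finitely many subsegments, on each of which one of these two formulas applies. Both formulas are $K$-Lipschitz, since the factors $\lambda$ cancel in (2). Thus $T[f]$ is $K$-Lipschitz.

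Finally, let $f'$ have components $a'$ and $f'_q$. Then $f\circ f'$ has components $a\circ a'$ and $f_{a'(q)}\circ f'_q$. On $U_q$, the composition identity follows from two applications of (2) and induction. If $z$ lies in no $U_q$, then $T[f'](z)=\Phi_{a'}(z)$, which lies in the interior of no $U_q$ by (G4). Therefore
$$T[f](T[f'](z))=\Phi_a(\Phi_{a'}(z))=\Phi_{a\circ a'}(z)=T[f\circ f'](z).\qquad\square$$

The next two lemmas use the following observation. If finitely many $K$-Lipschitz maps on $\mathbb R^d$ are nonzero on pairwise disjoint sets, their sum is $K$-Lipschitz. Indeed, a segment joining two of these open sets contains a point at which all the maps vanish.

### A.3.3 Arbitrary levels

**Lemma 2 (Star).** *Let $|Q_1|\ge2$ and $n=\lceil|Q_1|^{1/(d-1)}\rceil$. The monoid of all maps of $Q_1$ has a $(4n+2,\ 1/(24n))$-gadget.*

*Proof.* Choose grid points $v_q\in[-1,1]^{d-1}$ at pairwise distance at least $2/n$, and put $y_q=(v_q,1)$. Define
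$$h_q(u,t)=\big[\min\{t,\ 1,\ 3-t,\ 2t-2n\|u-tv_q\|\}\big]_+,\qquad \Phi_a(z)=\sum_qh_q(z)\,y_{a(q)}.$$
If $h_q(u,t)>0$, then $0<t<3$ and $\|u/t-v_q\|<1/n$. These regions are pairwise disjoint and lie in the interior of $U$, which gives (G2). Each $h_q$ is $(4n+2)$-Lipschitz and $\|y_q\|=1$, so $\Phi_a$ has the stated Lipschitz constant.

Every value of $\Phi_a$ has the form $\theta y_q$ with $0\le\theta\le1$. Since $h_q(\theta y_q)=\theta$, we have $\Phi_a(\theta y_q)=\theta y_{a(q)}$, which gives (G1). These values have last coordinate at most $1$, which gives (G4).

Let $\lambda=1/(24n)$. On $U_q$ we have $1\le t\le2$ and $\|u-tv_q\|\le12\lambda=1/(2n)$. Thus $h_q=1$ there. This proves (G3) and shows that the boxes are disjoint subsets of $U$. □

### A.3.4 Cyclic levels

**Lemma 3 (Rotating pyramid).** *Let $p\ge3$ be prime, $k=\lfloor(d-1)/2\rfloor\ge1$, and $b=\lceil p^{1/k}\rceil$. The translations of $\mathbb Z/p$ have a $(10,\ 1/(96b))$-gadget.*

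*Proof.* Identify the first $2k$ coordinates of $u$ with $\mathbb C^k$, retaining the real $\ell_\infty$ norm. Let $O$ multiply complex coordinate $j\in\{0,\dots,k-1\}$ by $e^{2\pi i b^j/p}$ and fix all other coordinates, including $t$. Let $\Delta\subset\mathbb C$ be the convex hull of the $p$th roots of unity. Regard $\Delta^k$ as a subset of $\mathbb R^{d-1}$, with any leftover coordinate equal to zero. Put
$$v_q=O^q(\tfrac12,\dots,\tfrac12)\in\Delta^k,\qquad \ell=\frac1{16b},\qquad y_q=(v_q,1+\ell).$$

*Separation.* For $q\ne q'$, let $\theta_j$ be the distance from $b^j(q-q')/p$ to $\mathbb Z$. If every $\theta_j$ were less than $1/(2b)$, then $\theta_{j+1}=b\theta_j$ for $j<k-1$. This would give $\theta_{k-1}\ge b^{k-1}/p\ge1/b$, a contradiction. So some $\theta_j$ is at least $1/(2b)$. In that plane, $v_q$ and $v_{q'}$ have Euclidean distance $\sin(\pi\theta_j)\ge1/b$. Hence $\|v_q-v_{q'}\|>8\ell$.

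*A retraction.* The set
$$Y=\{(u,t):0\le t\le1,\ u\in t\Delta^k\}\ \cup\ \bigcup_q\big(\{v_q\}\times[1,1+\ell]\big)\ \subseteq\ U$$
is a pyramid with spokes, and it is invariant under $O$.

For $t\ge0$, let $\Pi(u,t)$ be the Euclidean projection of $u$ onto $t\Delta^k$. In each plane, this projection fixes the point, projects it onto an edge of $t\Delta$, or returns a vertex of $t\Delta$. Each case is affine on a polyhedral region in $(u,t)$, and its derivative in $t$ has Euclidean norm at most $1$. Thus $\Pi$ is PL. In each plane it is Euclidean $1$-Lipschitz in $u$ and in $t$ separately.

Let $\mathrm{clip}_x$ truncate every real coordinate to $[-x,x]$. For $z=(u,t)$, define
$$\tau=[\min\{t,\,6-\|z\|\}]_+,\qquad t'=\min\{\tau,1\},\qquad \xi=\min\{[\tau-1]_+,\ \ell\},$$
$$u'=u-\sum_q\mathrm{clip}_{[4\xi-\|u-v_q\|]_+}(u-v_q),\qquad h=\sum_q\big[\min\{\xi,\ 2\xi-\|u-v_q\|\}\big]_+,$$
$$E(z)=\big(\Pi(u',t'),\ t'+h\big).$$
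In both sums, term $q$ vanishes unless $\|u-v_q\|<4\ell$. By separation, at most one term is nonzero. If $\xi=0$, then $u'=u$ and $h=0$. If $\|u-v_q\|\le2\xi$, then $u'=v_q$.

If $h=0$, then $E(z)$ lies in the pyramid. If $h>0$, then $t'=1$, $h\le\ell$, and $u'=v_q$ for some $q$, so $E(z)$ lies on a spoke. For $z$ in the pyramid, $\tau=t$ and $\xi=0$, so $E(z)=z$. For $z$ on a spoke, $\tau=t$ and $h=\xi=t-1$, so again $E(z)=z$. Hence $E$ is a PL retraction onto $Y$.

*The gadget.* Put $\Phi_a=O^a\circ E$ for $a\in\mathbb Z/p$, and let $\lambda=\ell/6$. Invariance of $Y$ gives (G1). Outside the interior of $U$ we have $\tau=0$, so $E=0$, which gives (G2). On $U_q$ we have $\|u-v_q\|\le\ell$, $t\ge1+\ell$, and $\|z\|\le3$. Hence $\xi=h=\ell$ and $E=y_q$ there. This gives (G3), and the boxes are disjoint subsets of $U$. Points of $Y$ have last coordinate at most $1+\ell$, which gives (G4).

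The functions $\tau,t',\xi$ are $1$-Lipschitz, $u'$ is $6$-Lipschitz, and $h$ is $3$-Lipschitz. Each complex coordinate of $E$ therefore changes in modulus by at most $6\sqrt2+1<10$ times the input distance. Rotation preserves this bound, and the last coordinate is $4$-Lipschitz. Thus $\Phi_a$ is $10$-Lipschitz. □

### A.3.5 Proof of Theorem 2

The covering statements were proved in A.3.1. Take an $m$-bounded covering cascade of size $N$, and delete its one-state levels. Call a level *small* if it has at most $2^{d-1}$ states. Whenever two adjacent levels are small, merge them into their product, equipped with all maps. Cascade maps remain cascade maps under this operation.

When no merge is possible, every level either has at most $\max\{m,4^{d-1}\}$ states or is a translation level $\mathbb Z/p$ with $p\ge3$. Apply Lemma 2 to levels of the first kind and Lemma 3 to the others. All gadgets have Lipschitz constant at most
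$$\max\{18,\ 10\,m^{1/(d-1)}\}\le18\,m^{1/(d-1)}.$$

Since $\lfloor(d-1)/2\rfloor\ge(d-1)/3$, every gadget has $\lambda_i\ge|Q_i|^{-3/(d-1)}/192$. At most $(\log_2N)/(d-1)$ levels are not small, and no two small levels are adjacent. So there are at most $1+2(\log_2N)/(d-1)$ levels. Using $192^2<2^{16}$, we obtain
$$\Lambda\ge N^{-19/(d-1)}/192.$$

Apply Lemma 1 and set $T_r=T[\hat r]$. Every nonempty composition is again of the form $T[f]$, so it satisfies the same Lipschitz bound. Encode $s$ by $c(\mathbf q)$ for any $\mathbf q\in\psi^{-1}(s)$. Decode by finding a nearest code $c(\mathbf q)$ with $\mathbf q\in Q'$, using a fixed tie-breaking rule, and returning $\psi(\mathbf q)$. Every nominal state is then a code of the correct symbol.

Since the boxes $c(\mathbf q)+\Lambda U$ are disjoint, distinct codes are more than $6\Lambda$ apart. The margin is therefore at least $3\Lambda$. Conjugating by the dilation $z\mapsto Bz/6$ preserves Lipschitz constants, places the codes in $[-B,B]^d$, and gives margin at least $B\Lambda/2$. The modules are finite ReLU networks by (PL). □

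## A.4 LIMIT GROUP

*Proof of Proposition 2.* Let $\mathcal M$ be the closure of $\{T_w\}$. Its elements are $K$-Lipschitz self-maps of $\Omega$, and they are uniformly bounded at each code. Hence $\mathcal M$ is compact and metrizable by Arzelà–Ascoli. The common Lipschitz bound makes composition jointly continuous.

Define $\varphi(F)=\delta\circ F\circ\eta$ for $F\in\mathcal M$. By the margin condition, $\varphi(F)=\bar w$ whenever $F$ and $T_w$ differ by at most $\rho$ on all codes. Thus $\varphi$ is locally constant and extends $T_w\mapsto\bar w$. By density, it is a continuous homomorphism from $\mathcal M$ onto $M$.

Let $H$ be a subgroup of $M$ with quotient $G$, and let $\pi:\varphi^{-1}(H)\to G$ be the resulting surjection. By compactness and Zorn's lemma, there is a minimal closed subsemigroup $\Gamma\subseteq\varphi^{-1}(H)$ with $\pi(\Gamma)=G$.

Choose an idempotent $e\in\Gamma$. The closed subsemigroup $e\Gamma e$ maps onto $G$, so it equals $\Gamma$, and $e$ is an identity for $\Gamma$. For each $g\in\Gamma$, the closed subsemigroup $g\Gamma$ also maps onto $G$. Hence $g\Gamma=\Gamma$, and $g$ has a right inverse. So $\Gamma$ is a group. Inversion has a closed graph and is therefore continuous.

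For (i), let $\varrho$ be a continuous unitary representation of dimension $k$. The image of $(\varrho,\pi)$ is a compact Lie subgroup of $\mathrm U(k)\times G$. By (BS), it has a finite subgroup meeting every component, and this subgroup still maps onto $G$. Its preimage is all of $\Gamma$ by minimality. Hence $\varrho(\Gamma)$ is finite.

For (ii), minimality shows that every proper closed subgroup of $\Gamma$ has proper image in $G$. Its index is therefore at least $\mu(G)$. If it is also normal, its image is trivial, since $G$ is simple. Thus every nontrivial finite continuous quotient maps onto $G$. In particular none is abelian, so all are perfect. □

## A.5 MIXING OF THE LIMIT GROUP

*Proof of Proposition 3(i).* Let $A$ be as in Definition 3, with measure $\beta\ge4d/\nu$. Define $\mathcal Pf(g)=\mathbb E_{a\in A}f(ga)$. On complex scalar functions, $\mathcal P$ is self-adjoint with kernel $\beta^{-1}\mathbf 1_A(g^{-1}h)$. Its squared Hilbert–Schmidt norm is $1/\beta$, and it commutes with left translations.

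On mean-zero functions, the eigenspace of a nonzero eigenvalue $\theta$ is a finite-dimensional representation without nonzero fixed vectors. Its dimension is at least $\nu$, so $\nu\theta^2\le1/\beta$. Hence $\mathcal P$ has norm at most $1/(2\sqrt d)$ on mean-zero scalar functions, and also on mean-zero Euclidean-valued functions.

By John's theorem, the given norm is within a factor $\sqrt d$ of a Euclidean norm. Therefore $\|\mathcal Pf-\mathbb Ef\|_{L^2}\le\frac12\|f-\mathbb Ef\|_{L^2}$. The triangle inequality and Minkowski's inequality give
$$\|f-\mathbb Ef\|_{L^2}\le2\|f-\mathcal Pf\|_{L^2}\le2\sup_{a\in A}\|f(\cdot\,a)-f\|_{L^2}.$$

A nontrivial representation of dimension $\nu$ is irreducible. By Proposition 2, its image is finite and perfect, so $\nu\ge2$. Then (NP) and Proposition 2(ii) give $\mu(G)\le10^{10}\nu^2$. If $p$ divides $|G|$, a normal Sylow $p$-subgroup of the image would map to a nontrivial normal $p$-subgroup of $G$. This is impossible, so (FT) gives $p\le2\nu+1$. □

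*Proof of Proposition 3(ii).* Write $\mu=\mu(G)$, and set $L=5^{1/\gamma}$ and $C_\gamma=2C(L)$, with $C(L)$ from (BGT). Let $A$ be as in Definition 3, with measure at least $C_\gamma/\mu$. Let $\bar A$ be its image in a nontrivial finite continuous quotient $\bar\Gamma$. Then $|\bar A|\ge C_\gamma|\bar\Gamma|/\mu$.

Put $n=\lceil\gamma\log_5\mu\rceil$. The ratios $|\bar A^{5^{i+1}}|/|\bar A^{5^i}|$, for $0\le i<n$, have product at most $\mu$. Hence some $V=\bar A^{5^i}$ with $i<n$ satisfies $|V^5|\le\mu^{1/n}|V|\le L|V|$.

We apply Ruzsa's covering argument. A maximal family of disjoint translates $xV$, with $x\in V^4$, has at most $L$ members, and the corresponding sets $xV^2$ cover $V^4$. Thus (BGT) applies to $Z=V^2$.

The resulting subgroup $\Gamma_0$ has index at most $C(L)\mu/C_\gamma<\mu$, so it equals $\bar\Gamma$. Since $\bar\Gamma$ is perfect, its nilpotent quotient $\Gamma_0/H$ is trivial. Consequently $\bar\Gamma=H\subseteq V^8$. As $5^i\le\mu^\gamma$, we obtain $\bar A^j=\bar\Gamma$ for $j=\lfloor8\mu^\gamma\rfloor$.

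This holds in every finite continuous quotient. By Peter–Weyl and Proposition 2(i), the open normal subgroups of $\Gamma$ have trivial intersection. Since $A^j$ is compact, it follows that $A^j=\Gamma$.

Write any $h\in\Gamma$ as a product of $j$ elements of $A$. Telescoping and invariance of Haar measure give
$$\|f(\cdot\,h)-f\|_{L^2}\le j\sup_{a\in A}\|f(\cdot\,a)-f\|_{L^2}.$$
Averaging over $h$ proves (1). □

## A.6 HYPERSURFACE CROSSING BOUND

We prove Proposition 4. The inequality is trivial if $\alpha>1$, so assume $\alpha\le1$.

### A.6.1 An invariant geodesic metric

Let $e$ be the identity of $\Gamma$, and let $X=e(\Omega)$. This is the fixed-point set of $e$, so it is closed. Since $g=ege$ for every $g\in\Gamma$, the group acts faithfully on $X$.

On $X$, put $D_0(x,y)=\max_{g\in\Gamma}\|gx-gy\|$. Let $D(x,y)$ be the infimum of the $D_0$-lengths of paths in $X$ from $x$ to $y$. Both metrics are $\Gamma$-invariant, and
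$$\|x-y\|\le D_0(x,y)\le D(x,y)\le K\|x-y\|.\tag{3}$$
For the last inequality, use the path $\theta\mapsto e((1-\theta)x+\theta y)$ and the fact that each $ge=g$ is $K$-Lipschitz. This is the only use of convexity. By (3), closed $D$-balls are compact. The Hopf–Rinow theorem therefore provides a $D$-geodesic between any two points of $X$.

### A.6.2 The local scale

For $x\in X$, define
$$\kappa(x)=\min\{a\ge0:\Pr_g[D(gx,x)\le a]\ge\alpha\},\qquad A_x=\{g:D(gx,x)\le\kappa(x)\}.$$
The set $A_x$ is closed and symmetric, contains $e$, and has measure at least $\alpha$. Since $|D(gx,x)-D(gy,y)|\le2D(x,y)$, the function $\kappa$ is continuous.

Apply (1) to $f(g)=gx$ and $A=A_x$. For $a\in A_x$, we have $\|gax-gx\|\le D(ax,x)\le\kappa(x)$. Writing $b(x)=\mathbb E_g\,gx$, we obtain
$$\mathbb E_g\|gx-b(x)\|^2\le J^2\kappa(x)^2.\tag{4}$$
In particular, $\kappa(x)>0$ whenever $x$ is not fixed by $\Gamma$. Such a point exists because $\Gamma$ is nontrivial and acts faithfully.

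In the other direction,
$$\Pr_g[gx\in W]\le\alpha\quad\text{for every closed }W\subseteq X\text{ with }\operatorname{diam}_DW<\kappa(x).\tag{5}$$
Indeed, fix $g_0$ with $g_0x\in W$, if one exists. Then $gx\in W$ implies $D(g_0^{-1}gx,x)\le\operatorname{diam}_DW$, and the definition of $\kappa(x)$ applies.

**Lemma 4 (Crossing probability).** *Let $s>0$, and let $\omega$ be a geodesic of length at most $s$ on which $\kappa\ge s/2$. If a closed set $Z\subseteq\mathbb R^d$ is covered by $N$ norm balls of radius $s/(16K)$, then $\Pr_g[g\omega\text{ meets }Z]\le8N\alpha$.*

*Proof.* Choose eight points $y_i$ on $\omega$ such that every point of $\omega$ is within $D$-distance $s/16$ of one of them. By (3), the intersection of a covering ball with $X$ has $D$-diameter at most $s/8$. Its closed $D$-neighborhood $W$ of radius $s/16$ has diameter at most $s/4<\kappa(y_i)$. If $g\omega$ meets that ball, then some $gy_i$ lies in $W$. Apply (5) and a union bound. □

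We use two covering estimates, both obtained from a maximal $a$-separated set and the disjoint balls of radius $a/2$ around its points.

The intersection of a hyperplane with a ball of radius $R$ has diameter at most $2R$. Comparing volumes within the hyperplane shows that it is covered by at most $(1+4R/a)^{d-1}$ balls of radius $a$.

For a norm sphere of radius $R\ge a$, the disjoint balls lie in a shell of thickness $a$. The sphere is therefore covered by at most
$$\frac{(R+a/2)^d-(R-a/2)^d}{(a/2)^d}\le2d\,(1+2R/a)^{d-1}$$
balls of radius $a$.

### A.6.3 First case: the scale persists

Suppose that some $x$ has $s=\kappa(x)>0$ and that $\kappa\ge s/2$ throughout the closed $D$-ball of radius $s$ about $x$.

Choose a nonzero linear functional $\phi$ and a median $t$ of the random variable $\phi(gx)$. Put $Z=\{\phi=t\}\cap\mathbb B(b(x),5J^2s)$. This set is covered by $N\le(321KJ^2)^{d-1}$ balls of radius $s/(16K)$.

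For $a\in A_x$, let $\omega_a$ be a geodesic from $x$ to $ax$. It satisfies the hypotheses of Lemma 4, and $g\omega_a$ stays within norm distance $s$ of $gx$. By (4), the event $\|gx-b(x)\|>4J^2s$ has probability at most $1/(16J^2)$. Outside that event, any intersection of $g\omega_a$ with the hyperplane lies in $Z$. Hence
$$\Pr_g\big[g\omega_a\text{ meets }\{\phi=t\}\big]\le\beta:=\frac1{16J^2}+8N\alpha.\tag{6}$$

Let $f(g)=\mathbf 1[\phi(gx)\le t]$. Taking $a=e$ in (6) gives $\Pr[\phi(gx)=t]\le\beta$. Since $t$ is a median, $|\mathbb Ef-\frac12|\le\beta$. For any $a\in A_x$, the event $f(ga)\ne f(g)$ forces $g\omega_a$ to meet the hyperplane, so it also has probability at most $\beta$. Applying (1) to $f$ times a unit vector yields
$$\tfrac14-\beta^2\le\operatorname{Var}f\le J^2\beta.$$
This is impossible if $\beta\le1/(8J^2)$. Therefore $8N\alpha>1/(16J^2)$, and
$$1\le128\,J^2\alpha\,(321KJ^2)^{d-1}.\tag{7}$$

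### A.6.4 Second case: the scale collapses

Otherwise, every $x$ with $\kappa(x)>0$ lies within $D$-distance $\kappa(x)$ of a point at which $\kappa<\kappa(x)/2$. Follow a geodesic toward that point, and stop when $\kappa$ first equals $\kappa(x)/2$.

Starting from any $x_0$ with $s_0=\kappa(x_0)>0$, repetition gives points $x_i$ with $\kappa(x_i)=s_i=2^{-i}s_0$. It also gives geodesics $\omega_i$ from $x_i$ to $x_{i+1}$, of length at most $s_i$, on which $\kappa\ge s_i/2$.

Put $R=s_0/(4K)$, choose $n$ with $8KJ\le2^n<16KJ$, and let $\mathcal B=\mathbb B(b(x_n),R)$. Since $R\ge2Js_n$, inequality (4) gives $\Pr[gx_n\in\mathcal B]\ge3/4$. The set $\mathcal B\cap X$ has $D$-diameter at most $s_0/2$, so (5) gives $\Pr[gx_0\in\mathcal B]\le\alpha$. Thus, with probability at least $3/4-\alpha$, one of the paths $g\omega_0,\dots,g\omega_{n-1}$ meets the sphere $\partial\mathcal B$.

This sphere is covered by at most $2d(9\cdot2^i)^{d-1}$ balls of radius $s_i/(16K)$. Applying Lemma 4 at each scale and summing the geometric series, we find
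$$\tfrac34-\alpha\le16d\alpha\sum_{i<n}(9\cdot2^i)^{d-1}\le16d\alpha\,(144KJ)^{d-1}.$$
Consequently,
$$1\le23\,d\,\alpha\,(144KJ)^{d-1}.\tag{8}$$
Since $d\ge2$ and $J\ge1$, each of (7) and (8) implies Proposition 4. □

## A.7 AMPLIFICATION LAW AND STABLE DIMENSION

*Proof of Theorem 1.* The upper bound is Theorem 2. The lower bounds are trivial if $m=1$. Otherwise, fix a realization of finite amplification $K$.

Choose a nonabelian simple divisor with $\mu(G)=m$. Propositions 3(ii) and 4 give $K^{d-1}\ge c'_{d,\gamma}\,m^{1-2\gamma d}$. Taking $\gamma=\varepsilon/4$ proves (i), because $2d/(d-1)\le4$.

For any nonabelian simple divisor, Propositions 3(i) and 4 give
$$\nu\le1024\,d^2\,(1284K)^{d-1}.$$
The quantity $(1024d^2)^{1/(d-1)}$ is bounded for $d\ge2$, so $K\ge c''\nu^{1/(d-1)}$ with $c''$ absolute. The two lower bounds on $\nu$ in Proposition 3(i) now prove (ii). □

*Proof of Corollary 1.* A realization in dimension one or two is also a realization on a convex subset of $\mathbb R^3$, so we may assume $d\ge3$.

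For (i), a nonabelian simple group $G$ embeds in $\mathrm{Sym}(\mu(G))$. Hence $m$ is bounded on a class exactly when finitely many such groups occur. Apply Theorem 1(i).

For (ii), take $K_0\ge\max\{324,1/c\}$. Theorem 1(ii) gives $m\le(K/c)^{2(d-1)}\le K^{4d}$. Conversely, if $d\ge3$ and $d-1\ge2\log m/\log K$, then $18m^{1/(d-1)}\le18\sqrt K\le K$.

For (iii), we have $m=n$. Bertrand's postulate supplies a prime $p\in(n/2,n]$, and this prime divides $|\mathrm{Alt}(n)|$. Apply the upper bound in Theorem 1(i) and the second bound in Theorem 1(ii). □

## A.8 NONCONVEX DOMAINS AND FINITE HORIZONS

*Proof of Remark 1.* Propositions 2 and 3 do not use convexity. Inequalities (4) and (5) remain valid with $D_0$ in place of $D$, since $\|x-y\|\le D_0(x,y)\le K\|x-y\|$.

Take $x$ with $s=\kappa(x)>0$. By (4), the ball $\mathbb B(b(x),2Js)$ contains $gx$ with probability at least $3/4$. It is covered by at most $(1+16KJ)^d$ balls of radius $s/(4K)$. By (5), each contains $gx$ with probability at most $\alpha$. Hence
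$$\tfrac34\le\alpha\,(1+16KJ)^d.$$
Substituting the two parameter choices of Proposition 3 proves the first assertion.

For the second, suppose that a fixed state bound, margin $\rho$, and amplification bound $K$ can be met on all words of length at most $T$, for every $T$. By Arzelà–Ascoli, the encoders and the finitely many modules converge along a subsequence. In the limit, all compositions are $K$-Lipschitz and the nominal states are bounded. Nominal states of different symbols remain at distance at least $\rho$, so there is a decoder of margin $\rho/3$. This contradicts $K<K_d(\mathcal A)$. □

## A.9 STABLE HORIZON CAPACITY

*Proof of Theorem 3.* Take $K_0=\max\{400^2,1/c\}$, with $c$ from Theorem 1, and write $m=m(G)$.

In any feasible dimension $d$, Proposition 1(ii) gives $|G|\le\lceil KP\rceil^d\le P^{2d}$. Theorem 1(ii) gives $m\le K^{4d}$. Together with $d\ge3$, these inequalities prove the lower bound.

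For the upper bound, choose the least integer $d$ satisfying
$$d-1\ge\max\Big\{2,\ \frac{2\log m}{\log K},\ \frac{76\log|G|}{\log P}\Big\}.$$
Apply Theorem 2 with $N=|G|$. The amplification is at most $18\sqrt K\le K$. Since $P^{1/4}\ge400$ and $P^{1/2}\ge K$, the margin is at least
$$\frac{B}{400}\,P^{-1/4}\ \ge\ BP^{-1/2}\ \ge\ \frac{KB}{P}\ =\ KT\sigma.$$
Proposition 1(i) gives correctness through horizon $T$. □
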